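# A Trichotomy for Private Promise Sanitizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private (DP) promise sanitizers. Given records with $d$ attributes, such an algorithm outputs synthetic records that mostly satisfy each constraint that held for every input record. For 3-literal disjunctions this task is cryptographically hard, which is the source of the recent hardness results for private coresets. We ask which constraints admit an efficient promise sanitizer, and how many records efficiency costs.

Without a time limit, $\tilde\Theta(\sqrt d)$ records are necessary and sufficient for every nontrivial finite constraint language. In polynomial time, assuming one-way functions, there are exactly three cases. Languages of bounded width need $\tilde\Theta(\sqrt d)$ records. All other tractable languages, such as 3XOR, need between $d^{1/2+\Omega(1)}$ and $\tilde O(d^{3/2})$. For the remaining languages, no polynomial number suffices.

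## 1 Introduction

Real datasets obey rules: some combinations of attributes never occur, and some attributes determine others. A modest requirement on synthetic data is that it respect these rules. Under differential privacy (DP) [DMNS06] even this is difficult, because a single record can decide whether a rule holds.

Ghazi, Guzmán, Kamath, Knop, Kumar and Manurangsi [GGK+26a] isolated this requirement under the name *promise sanitizer*: each constraint satisfied by all input records must be satisfied by a $\gamma$ fraction of the output records. They observed that the lower bound of Ullman and Vadhan [UV20] applies to promise sanitizers for 3-literal disjunctions, and deduced that private $3$-means coresets are hard to compute. They also pointed out that the known hardness of 2-way marginals does not come in this form.

In that work, promise sanitizers only serve as the starting point of a reduction. Here we study them in their own right, and ask:

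> *For which constraints is promise sanitization possible in polynomial time, and when does it take more data than it would with unlimited time?*

One might expect the answer to depend only on whether the constraints can be solved in polynomial time. We show that it does not. Horn clauses and linear equations are both easy to solve, but only the former can be efficiently sanitized with a near-optimal number of records.

### 1.1 Our Contributions

A *constraint language* $\Gamma$ is a finite set of nonempty relations over a finite domain. It is *trivial* if a constant assignment satisfies all its relations, in which case no data is needed. It has *bounded width* if local consistency checking decides the satisfiability problem $\mathrm{CSP}(\Gamma)$. Throughout, *private* means $(\varepsilon,1/n^{\omega(1)})$-DP, where $n$ is the number of records and $\varepsilon>0$ is any constant.

**Theorem 1.** *Let $\Gamma$ be nontrivial and let $\gamma<1$ be a constant sufficiently close to $1$. With unlimited time, the optimal sample size of a private $(\Gamma,\gamma)$-promise sanitizer is $\tilde\Theta(\sqrt d)$. If one-way functions exist, the following holds for polynomial-time sanitizers.*

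1. *If $\Gamma$ has bounded width, the optimal sample size is $\tilde\Theta(\sqrt d)$.*
2. *If $\mathrm{CSP}(\Gamma)\in\mathsf P$ but $\Gamma$ does not have bounded width, then sample size $\tilde O(d^{3/2})$ is achievable, and $O(d^{1/2+c})$ is not, for some $c=c(\Gamma)>0$.*
3. *Otherwise, no polynomial sample size is achievable.*

The algorithms are unconditional and work for every constant $\gamma<1$. Their sample exponents do not depend on the arity of $\Gamma$. Two Boolean cases illustrate the theorem.

- **Two-variable constraints are easy.** They fall under case 1, as do Horn clauses. Hence the hardness of Boolean 2-way marginals cannot be upgraded to the promise form that [GGK+26a] would need for two centers.
- **3XOR has a polynomial computational gap.** An inefficient sanitizer needs $\tilde O(\sqrt d)$ records, and an efficient one exists with $\tilde O(d)$. No efficient one exists with $d^{1/2+c}$.

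The boundary between cases 2 and 3 is the one suggested by the CSP dichotomy theorem. Our main contribution is the boundary between cases 1 and 2.

### 1.2 Technical Overview

A solver is *robust* if it nearly satisfies every nearly satisfiable instance. Barto and Kozik [BK16] proved that languages of bounded width have efficient robust solvers. We show that, at about $\sqrt d$ records, robustness is both sufficient and necessary for promise sanitization.

For sufficiency, we run multiplicative weights over the constraints, with a heavy penalty on those that the data often violates. Each round privately samples $O(d)$ constraints. The penalty makes the sample nearly satisfiable, so a robust solver can handle it.

Necessity is less apparent, since a promise sanitizer owes nothing to a constraint that even one record violates. Suppose each record $y$ violates an $\eta$ fraction of $M$ linear equations $e_j(y)=0$. We give each equation two slack variables:
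$$e_j(y)=z_{j,0}+z_{j,1}.$$
A record that violates equation $j$ puts its residual in one of the two slots, and a fingerprinting code chooses which. If all violators choose the same slot, the sanitizer must keep the other slot at zero. When $n\ll\sqrt{M/\eta}$, a private output cannot reflect which slot this is. The sanitizer must therefore keep both slots at zero for most $j$, and so it nearly solves the original system.

We apply this to a system with $\eta=M^{-\Omega(1)}$ whose near-solutions encode digital signatures. The sanitizer then has to forge a signature or leak one.

### 1.3 Related Work

The use of signatures against synthetic data is due to Dwork et al. [DNR+09], and its combination with PCPs is due to [UV20]. Those lower bounds hold at every polynomial sample size, so they cannot by themselves separate cases 1 and 2. Efficient algorithms are known for releasing noisy marginals [DNT15] and for synthetic data in parameterized settings [GGK+26b]. Kaplan et al. [KMM+25] study private linear algebra, including the dual setting in which the equations are the private data.

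Our main algorithm is a one-sided variant of DualQuery [GGH+14], which is related to boosting for queries [DRV10]. The new point is that a robust solver can replace its optimization oracle. Our fingerprinting lemma builds on [Tar08, BUV18, DSS+15]. Georgiev and Hopkins [GH22] derive computational gaps from a different link between privacy and robustness, which concerns a few corrupted records. In our reduction, every record may violate constraints.

Finally, we need a polynomial gap for linear equations. The construction behind it is not ours. It is the Reed–Solomon power-sum construction from the recent hardness result for nearest codeword and closest vector [OAI26], followed by standard PCP machinery [ALM+98, BGH+06]. Since we need every prime field and efficient decoding, Appendix A gives a proof.

## 2 Preliminaries

Records lie in $A^d$, where $A$ is finite and $d\ge2$. For $f:A^d\to\{0,1\}$ and a nonempty dataset $D$, let $f(D)$ be the fraction of records satisfying $f$. We ignore exponentially small errors from sampling with finite precision.

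### 2.1 Differential Privacy

**Definition 2.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$ for all events $O$ and all datasets $D,D'$ that differ by replacing one record.

We use advanced composition [DRV10]. For $\varepsilon\le1$ and $\delta\le1/2$, an adaptive sequence of $K$ steps, each $(\varepsilon_0,0)$-DP, is $(\varepsilon,\delta)$-DP if $\varepsilon_0$ is at most a small absolute constant times $\varepsilon/\sqrt{K\log(1/\delta)}$.

### 2.2 Promise Sanitizers

Call a constraint $f$ *promised* in $D$ if $f(D)=1$.

**Definition 3** ([GGK+26a]). An *$(\mathcal F,\gamma,n)$-promise sanitizer* maps each dataset $D$ of $n$ records to a nonempty dataset $\tilde D$. With probability at least $2/3$ it must *succeed*, meaning that $f(\tilde D)\ge\gamma$ for all promised $f\in\mathcal F$.

Let $\mathcal F^\Gamma_d$ consist of all constraints $R(x_{i_1},\dots,x_{i_r})$ with $R\in\Gamma$ and $i_1,\dots,i_r\in[d]$, repetitions allowed. A *$(\Gamma,\gamma)$-promise sanitizer with sample size $n_0(d)$* is an $(\mathcal F_d^\Gamma,\gamma,n)$-promise sanitizer for all $d$ and all $n\ge n_0(d)$. Polynomial time means time $(nd)^{O(1)}$.

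**Theorem 4** ([UV20], as stated in [GGK+26a]). *If one-way functions exist, then for some $\gamma<1$ there is no private polynomial-time $(\mathrm{3SAT},\gamma)$-promise sanitizer with polynomial sample size.*

We also need the signature argument underlying this theorem. A 3CNF formula has *size $S$* if it has at most $S$ variables and $S$ clauses. A *witness finder* receives such a formula and $n=S^{\Theta(1)}$ assignments, and is private with respect to the assignments. For large $S$, whenever all the assignments are satisfying, it outputs a satisfying assignment with probability at least $1/2$.

**Lemma 5** (after [DNR+09]). *If one-way functions exist, there is no polynomial-time witness finder.*

*Proof.* One-way functions give a secure stateless signature scheme [Rom90, Gol04]. Take the formula expressing that a pair (message, signature) verifies under the public key. Run the finder on assignments encoding signatures of $n$ random $\lambda$-bit messages.

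If record $i$ is replaced by a fixed string, the output is independent of message $i$. By privacy, the output message is therefore among the input messages with probability at most $n(e^\varepsilon2^{-\lambda}+\delta)=o(1)$. So the finder forges with probability $1/2-o(1)$. ∎

### 2.3 Constraint Languages

A *pp-formula* over $\Gamma$ is an existentially quantified conjunction of $\Gamma$-constraints and equalities.

**Definition 6** ([BOP18]). A language $\Gamma$ over $A$ *pp-constructs* a language $\Gamma'$ over $A'$ if there are maps $g:A'\to A^\ell$ and $h:A^\ell\to A'$, and a pp-formula $\Phi_R$ over $\Gamma$ for each $R\in\Gamma'$, such that
$$R(u_1,\dots,u_r)\Rightarrow\Phi_R(g(u_1),\dots,g(u_r)),\qquad \Phi_R(z_1,\dots,z_r)\Rightarrow R(h(z_1),\dots,h(z_r)).$$

An *$(\eta,\kappa)$-solver* takes a list of constraints and returns an assignment. If some assignment violates at most an $\eta$ fraction of the list, the returned one must violate at most a $\kappa$ fraction.

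**Theorem 7.** *Let $\Gamma$ be a constraint language.*

- *(a)* [Bul17, Zhu20] *Either $\Gamma$ pp-constructs 3SAT, or satisfying assignments of satisfiable $\Gamma$-instances can be found in polynomial time.*
- *(b)* [BK14]; see [BKW17]. *If $\Gamma$ does not have bounded width, then for some prime $p$ it pp-constructs every finite language of affine equations over $\mathbb F_p$.*
- *(c)* [BK16] *If $\Gamma$ has bounded width, then for each $\kappa>0$ it has a deterministic polynomial-time $(\eta,\kappa)$-solver for some constant $\eta>0$.*

Equalities in gadgets need care, because we cannot merge variables on behalf of a constraint that some records violate. Call a relation of arity at least two *pairwise free* if its projection onto any two coordinates contains all pairs. Examples are 3-literal disjunctions, and affine equations of arity at least three with all coefficients nonzero.

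**Lemma 8.** *Suppose $\Gamma$ pp-constructs a language $\Gamma'$ of pairwise free relations. There is a constant $C$ with the following property. Let $\Psi$ be a list of $M$ constraints from $\Gamma'$ on $d'$ variables, and let $d\ge C(d'+M)$. Then an $(\mathcal F^\Gamma_d,\gamma,n)$-promise sanitizer yields a $(\Psi,1-C(1-\gamma),n)$-promise sanitizer, with the same privacy and polynomial overhead.*

*Proof.* In each $\Phi_R$, eliminate by substitution all equalities involving a quantified variable. Each remaining equality involves at most two of the blocks $z_1,\dots,z_r$. As $R$ is pairwise free, that equality holds at $(g(u_1),\dots,g(u_r))$ for every tuple $u$, whether or not $u\in R$.

Replace each variable of $\Psi$ by a block of $\ell$ variables. Replace each constraint by its formula $\Phi_R$, with fresh auxiliary variables, and merge variables as the equalities require.

Encode a record by applying $g$ to each coordinate, which respects the merging by the first paragraph. For each constraint that the record satisfies, fill in auxiliary values satisfying $\Phi_R$. Set all other coordinates to a fixed value. Run the sanitizer and decode its output with $h$.

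The encoding acts on each record separately, so privacy is preserved. If a constraint of $\Psi$ is promised, so are the $O(1)$ constraints of its gadget. A union bound finishes the proof. ∎

## 3 Algorithms

In this section we prove the upper bounds in Theorem 1. They follow from the next theorem with $\delta=n^{-\log n}$.

**Theorem 9.** *Fix $\Gamma$ and $\gamma<1$, and let $\varepsilon\le1$ and $\delta\le1/2$. Put $n^*=\sqrt{d\log(1/\delta)}\,\log^{3/2}(d)/\varepsilon$. There is an $(\varepsilon,\delta)$-DP $(\Gamma,\gamma)$-promise sanitizer with:*

- *(a) sample size $O(n^*)$, running in polynomial time if $\Gamma$ has bounded width;*
- *(b) sample size $O(dn^*)$ and polynomial time, if $\Gamma$ does not pp-construct 3SAT;*
- *(c) sample size $O(d\log d\log(1/\delta)/\varepsilon)$ and polynomial time, if all relations of $\Gamma$ are affine subspaces over $\mathbb F_p$.*

Parts (a) and (b) use the same algorithm with different solvers.

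*Proof of (a) and (b).* Let $m=|\mathcal F_d^\Gamma|=d^{O(1)}$ and $\kappa=(1-\gamma)/5$. Put
$$T=\Big\lceil\frac{\ln(2m)}{\kappa}\Big\rceil,\qquad k=\Big\lceil\frac{d\ln|A|+\ln(10T)}{2\kappa^2}\Big\rceil.$$
Suppose we have an $(\eta,\kappa)$-solver for lists of length $k$, and let $\Lambda=(T+\ln(10mkT))/\eta$. For $t=1,\dots,T$, do the following.

- Let $N_t(f)$ be the number of $s<t$ for which $x_s$ violates $f$.
- Draw $k$ independent constraints with probabilities proportional to $w_t(f)=2^{N_t(f)}e^{-\Lambda(1-f(D))}$.
- Let $x_t$ be the solver's output on this list.

The output is $\tilde D=(x_1,\dots,x_T)$.

Replacing one record changes each weight by a factor of at most $e^{\Lambda/n}$, so each draw is $(2\Lambda/n,0)$-DP. By composition, the algorithm is $(\varepsilon,\delta)$-DP once $n$ exceeds a constant times $\Lambda\sqrt{kT\log(1/\delta)}/\varepsilon=O(n^*/\eta)$. For smaller $n$, we output a fixed record instead.

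**Claim 10.** *The algorithm succeeds with probability at least $0.8$.*

*Proof.* We may assume that some constraint is promised. Then $Z_t=\sum_fw_t(f)\ge1$ for all $t$. A constraint with $1-f(D)>\eta$ has weight at most $2^Te^{-\Lambda\eta}\le1/(10mkT)$. So with probability at least $0.9$, no such constraint is ever drawn. In that case a random input record violates at most an $\eta$ fraction of each list in expectation. Hence $x_t$ violates at most a $\kappa$ fraction of list $t$.

Next apply Hoeffding's inequality, with a union bound over $A^d$ and over the rounds. With probability at least $0.9$, for every $t$ and every assignment, the violated fraction of the weight $w_t$ exceeds the violated fraction of list $t$ by at most $\kappa$.

On both events, $Z_{t+1}\le(1+2\kappa)Z_t$. For a promised $f$ this gives
$$2^{N_{T+1}(f)}\le Z_{T+1}\le me^{2\kappa T}\le e^{3\kappa T}.$$
Thus $1-f(\tilde D)\le3\kappa/\ln2\le1-\gamma$. ∎

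For (a), use exhaustive search with $\eta=\kappa$, or Theorem 7(c) if $\Gamma$ has bounded width. For (b), take $\eta=1/(2k)$. A list that meets the solver's premise is then satisfiable, so Theorem 7(a) supplies the solver. ∎

*Proof of (c).* Let $\beta=1/(10(d+1))$ and $\varepsilon_0\le1/2$. Maintain an affine space $V$, initially $\mathbb F_p^d$. At each step, give weight $e^{-\varepsilon_0v(f)}$ to every constraint $f$ that fails somewhere on $V$, where $v(f)$ counts the records in $V$ that violate $f$. Give weight $\beta$ to the option of stopping. Draw an option according to these weights, and if it is a constraint, intersect $V$ with it. On stopping, output a canonical point of $V$, or $0$ if $V$ is empty.

At most $d+1$ steps have $V\neq\emptyset$. The probability of stopping while a promised constraint still fails on $V$ is therefore at most $0.1$. So is the probability of ever drawing $f$ with $v(f)>\ln(m/\beta^2)/\varepsilon_0$. Suppose neither happens and $n>(d+1)\ln(m/\beta^2)/\varepsilon_0$. Then $V$ retains a record, and the output satisfies all promised constraints.

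For privacy we follow the set cover analysis of [GLM+10]. Let $D^-$ be $D$ without a record $x$. While $x\in V$, let $p_t$ be the probability under $D^-$ that step $t$ removes $x$ from $V$, given the previous draws. Afterwards let $p_t=0$.

The total weight under $D$ is $1-(1-e^{-\varepsilon_0})p_t$ times that under $D^-$. Hence the likelihood ratio of any sequence of draws lies in $[e^{-\varepsilon_0},e^{2\varepsilon_0\sum_tp_t}]$. Under either dataset, step $t$ removes $x$ with probability at least $p_t/2$. So $\sum_tp_t\le1+2\ln(4/\delta)$ except with probability $\delta/4$. A replacement is a removal followed by an insertion, so $\varepsilon_0=\Theta(\varepsilon/\log(1/\delta))$ gives $(\varepsilon,\delta)$-DP. ∎

## 4 An Unconditional Lower Bound

Next we show that Theorem 9(a) is optimal up to logarithmic factors.

**Theorem 11.** *For every nontrivial $\Gamma$ there is $\gamma<1$ such that every private $(\Gamma,\gamma)$-promise sanitizer has sample size $\Omega(\sqrt d)$.*

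The proof uses a fingerprinting lemma, which we state in the sparse form needed in Section 5. Draw $b\in\{0,1\}^{n\times M}$ as follows. Independently for each column $j$, let $\theta_j$ be $0$, $\pi/2$, or uniform in $(0,\pi/2)$, each with probability $1/3$. Given $\theta$, the bits are independent with $\Pr[b_{ij}=1]=\sin^2\theta_j$.

Fix sets $E_1,\dots,E_n\subseteq[M]$. A pair $U_0,U_1\subseteq[M]$ is *faithful* if, for each $\beta\in\{0,1\}$ and each $j\in U_\beta$, some row $i$ has $j\in E_i$ and $b_{ij}=\beta$.

**Lemma 12.** *Suppose $|E_i|\le L$ for all $i$. Let $(U_0,U_1)$ be the output of an $(\varepsilon,\delta)$-DP algorithm whose $i$th record is $(b_{ij})_{j\in E_i}$. Then*
$$\mathbb E\big[\mathbf 1_{\mathrm{faithful}}\cdot(|U_0|+|U_1|)\big]\le6+6\pi n\big(e^\varepsilon\sqrt L+\delta L\big).$$

*Proof.* By symmetry, it suffices to prove half of the bound for $U_1$. Call $j$ *wrong* if $j\in U_1$ and $\theta_j=0$. Let $a_j$ indicate that $j\in U_1$ and no column other than $j$ is wrong. A faithful output has no wrong column, so $\mathbf 1_{\mathrm{faithful}}|U_1|\le\sum_ja_j$.

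Let $G_j(\theta)=\mathbb E[a_j\mid\theta_j=\theta]$. At most one column has both $a_j=1$ and $\theta_j=0$. Hence $\sum_jG_j(0)\le3$.

For $\theta_j\in(0,\pi/2)$, let $\xi_{ij}=2\cot\theta_j$ if $b_{ij}=1$, and $\xi_{ij}=-2\tan\theta_j$ otherwise. This is the derivative of the log-probability of $b_{ij}$. Given $\theta$, it has mean $0$ and variance $4$. At the endpoints, put $\xi_{ij}=0$.

The variable $a_j$ is determined by the output and the angles other than $\theta_j$. So it depends on $\theta_j$ only through the bits of column $j$, and on the open interval
$$G_j'(\theta)=\mathbb E\Big[a_j\sum_{i:\,j\in E_i}\xi_{ij}\ \Big|\ \theta_j=\theta\Big].$$
Let $Y_i=\sum_{j\in E_i}\operatorname{sgn}(G_j'(\theta_j))\,a_j\xi_{ij}$. The density of $\theta_j$ on the open interval is $2/(3\pi)$, so
$$\sum_j\mathbb E[a_j]\le\sum_j\Big(G_j(0)+\int_0^{\pi/2}|G_j'|\Big)\le3+\frac{3\pi}2\sum_i\mathbb E[Y_i].$$

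Define $Y_i'$ like $Y_i$, with the same $\xi_{ij}$, but compute the $a_j$ from a run in which row $i$ is resampled given $\theta$. Given $\theta$ and the output of that run, the $\xi_{ij}$ are independent and centered. Hence $\mathbb E|Y_i'|\le2\sqrt L$.

Now fix $\theta$ and both datasets. Then $|Y_i|$ is a function of the output, bounded by $\sum_{j\in E_i}|\xi_{ij}|$. Applying DP and then averaging gives
$$\mathbb E|Y_i|\le e^\varepsilon\,\mathbb E|Y_i'|+2\delta L\le2e^\varepsilon\sqrt L+2\delta L.$$
Summing over $i$ completes the proof. ∎

*Proof of Theorem 11.* Let $\rho$ be an endomorphism of $\Gamma$ whose image $A_0$ is as small as possible. Since $\Gamma$ is nontrivial, $A_0$ contains two distinct elements, which we name $0$ and $1$.

Let $\Phi(z)$ be the list of constraints saying that $z=(z_a)_{a\in A_0}$ is a homomorphism from $\Gamma|_{A_0}$ to $\Gamma$. By minimality, $\Phi(z)$ implies that $a\mapsto\rho(z_a)$ permutes $A_0$. Let $\Phi_\beta(z,x)$ be $\Phi(z)$ with $x$ in place of $z_\beta$. The lists $\Phi,\Phi_0,\Phi_1$ cannot all hold, as they would force $\rho(z_0)=\rho(x)=\rho(z_1)$.

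Take $M=d-|A_0|$ and $E_i=[M]$. Record $i$ has $z_a=a$ for $a\in A_0$, and $x_j=b_{ij}$ for $j\in[M]$. Put $j$ in $U_{1-\beta}$ if some constraint of $\Phi_\beta(z,x_j)$ has value below $\gamma$ on the output.

When the sanitizer succeeds, this pair is faithful. If $1-\gamma<1/(3|\Phi|)$, it also covers $[M]$, since otherwise some output record would satisfy all three lists. Lemma 12 now gives $2M/3\le6+6\pi n(e^\varepsilon\sqrt M+\delta M)$. This fails for $n=\lceil c\sqrt d\rceil$ when $c>0$ is small and $d$ is large. ∎

## 5 Hardness Beyond Bounded Width

We now prove the computational lower bounds, which complete Theorem 1.

**Theorem 13.** *Assume that one-way functions exist.*

- *(a) If $\Gamma$ does not have bounded width, there are $\gamma<1$ and $c>0$ such that no private polynomial-time $(\Gamma,\gamma)$-promise sanitizer has sample size $O(d^{1/2+c})$.*
- *(b) If $\Gamma$ pp-constructs 3SAT, there is $\gamma<1$ for which none has polynomial sample size.*

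Part (b) follows from Theorem 4, by applying Lemma 8 to the list of all 3-literal disjunctions. For part (a) we use the following reduction, proved in Appendix A. Its completeness error is polynomially small in the number of equations, while its soundness gap is constant.

**Theorem 14.** *For each prime $p$ there are integers $r,B$, a constant $\kappa>0$, and a randomized polynomial-time reduction with the following guarantee. Given a 3CNF formula $\psi$ of sufficiently large size $S$, it outputs $M\in[S^B,2S^B]$ affine equations $e_j(y)=0$ over $\mathbb F_p$, each in at most $r$ variables. It also outputs polynomial-time maps $\mathrm{Enc}$ and $\mathrm{Dec}$. With probability at least $0.99$, both of the following hold.*

- *For every $a$ satisfying $\psi$, the assignment $\mathrm{Enc}(a)$ violates $O(M/S)$ equations.*
- *For every $y$ violating at most $\kappa M$ equations, $\mathrm{Dec}(y)$ satisfies $\psi$.*

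*Proof of Theorem 13(a).* Take $p$ from Theorem 7(b), take $r,B,\kappa$ from Theorem 14, and set $c=1/(4B)$. Suppose the sanitizer exists. We build a witness finder.

Given $\psi$, compute the equations of Theorem 14. After discarding unused variables, they have at most $rM$ variables. Add variables $z_{j,0},z_{j,1}$, and let $\Psi$ consist of the $3M$ constraints
$$e_j(y)=z_{j,0}+z_{j,1},\qquad z_{j,0}=0,\qquad z_{j,1}=0\qquad(j\in[M]).$$
Appending $x-x+x-x$, for any variable $x$, writes each of them as a pairwise free relation applied to variables with repetitions. For a constant $\gamma$ close enough to $1$, Lemma 8 with $d=\Theta(S^B)$ therefore gives a private polynomial-time $(\Psi,1-\kappa/4,n)$-promise sanitizer $\mathcal A$, where $n=\Theta(M^{1/2+c})$ depends only on $S$.

On assignments $a_1,\dots,a_n$, the finder works as follows.

- Let $y_i=\mathrm{Enc}(a_i)$, or $y_i=0$ if $a_i$ does not satisfy $\psi$.
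- Draw $b$ as in Section 4.
- Extend $y_i$ to a record by setting $z_{j,b_{ij}}=e_j(y_i)$ and $z_{j,1-b_{ij}}=0$ for all $j$.
- Run $\mathcal A$ on these records to obtain $\tilde D$.
- Apply $\mathrm{Dec}$ to the $y$-part of each record of $\tilde D$, and return a satisfying assignment if one appears.

For fixed equations and fixed $b$, record $i$ depends only on $a_i$. So the finder is private.

For correctness, fix satisfying assignments $a_1,\dots,a_n$ and an outcome of the reduction for which Theorem 14 holds. Let $U_\beta$ be the set of $j$ such that more than a $\kappa/4$ fraction of $\tilde D$ has $z_{j,\beta}\ne0$.

**Claim 15.** *With probability at least $2/3-o(1)$, the sanitizer $\mathcal A$ succeeds and $|U_0|+|U_1|\le\kappa M/4$.*

*Proof.* Let $E_i=\{j:e_j(y_i)\ne0\}$, so that $|E_i|\le L=O(M/S)$. Record $i$ depends on $b$ only through $(b_{ij})_{j\in E_i}$. Thus Lemma 12 applies to $(U_0,U_1)$.

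Suppose $\mathcal A$ succeeds and $j\in U_\beta$. Then $z_{j,\beta}=0$ is not promised, so some row has $j\in E_i$ and $b_{ij}=\beta$. Hence success implies faithfulness. Using $n\delta\le1$ and $M^c=O(S^{1/4})$, we get
$$\mathbb E\big[\mathbf 1_{\mathrm{success}}(|U_0|+|U_1|)\big]=O\Big(1+M^{1/2+c}\sqrt{M/S}+M/S\Big)=O(MS^{-1/4}).$$
The claim follows from Markov's inequality. ∎

Assume the event of Claim 15, and let $j\notin U_0\cup U_1$. The constraint $e_j(y)=z_{j,0}+z_{j,1}$ is promised. So each of the three constraints indexed by $j$ fails on at most a $\kappa/4$ fraction of $\tilde D$. It follows that $e_j(y)=0$ fails on at most a $3\kappa/4$ fraction.

An average record of $\tilde D$ thus violates at most $3\kappa M/4+\kappa M/4=\kappa M$ of the original equations, and some record decodes to a satisfying assignment. The finder is correct with probability at least $0.99(2/3-o(1))>1/2$, contradicting Lemma 5. ∎

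## 6 Conclusion and Open Questions

Assuming one-way functions, efficient promise sanitization is possible exactly for the tractable constraint languages. It attains the optimal sample size, up to logarithmic factors, exactly for those of bounded width.

We have not determined the exponent in the middle case, and our constant $c$ is small. Does 3XOR require $d^{1-o(1)}$ records? By the proof of Theorem 13, this would follow from a version of Theorem 14 in which honest encodings violate only $M^{o(1)}$ equations. We also do not know whether $\tilde O(d)$ records suffice for every tractable language, or how the classification changes at $\gamma=1$.

## References

- [ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. JACM, 1998.
- [BGH+06] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. SICOMP, 2006.
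- [BK14] L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. JACM, 2014.
- [BK16] L. Barto, M. Kozik. Robustly solvable constraint satisfaction problems. SICOMP, 2016.
- [BKW17] L. Barto, A. Krokhin, R. Willard. Polymorphisms, and how to use them. Dagstuhl Follow-Ups 7, 2017.
- [BLR93] M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. JCSS, 1993.
- [BOP18] L. Barto, J. Opršal, M. Pinsker. The wonderland of reflections. Israel J. Math., 2018.
- [Bul17] A. Bulatov. A dichotomy theorem for nonuniform CSPs. FOCS 2017.
- [BUV18] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. SICOMP, 2018.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DNR+09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
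- [DNT15] C. Dwork, A. Nikolov, K. Talwar. Efficient algorithms for privately releasing marginals via convex relaxations. Discrete Comput. Geom., 2015.
- [DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [FS95] K. Friedl, M. Sudan. Some improvements to total degree tests. ISTCS 1995.
- [GGH+14] M. Gaboardi, E. J. Gallego Arias, J. Hsu, A. Roth, Z. S. Wu. Dual Query: practical private query release for high dimensional data. ICML 2014.
- [GGK+26a] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488.
- [GGK+26b] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi. Fixed-parameter tractability of private synthetic data generation. arXiv:2606.11283.
- [GH22] K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS 2022.
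- [GLM+10] A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.
- [Gol04] O. Goldreich. Foundations of Cryptography, Volume 2. 2004.
- [KMM+25] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. STOC 2025.
- [OAI26] OpenAI. Ten advances in mathematics and theoretical computer science, chapter on the closest vector problem. 2026.
- [Rom90] J. Rompel. One-way functions are necessary and sufficient for secure signatures. STOC 1990.
- [Tar08] G. Tardos. Optimal probabilistic fingerprint codes. JACM, 2008.
- [UV20] J. Ullman, S. Vadhan. PCPs and the hardness of generating synthetic data. J. Cryptology, 2020.
- [Zhu20] D. Zhuk. A proof of the CSP dichotomy conjecture. JACM, 2020.

## A A Polynomial Gap for Linear Equations

Here we prove Theorem 14. We first build a linear system whose sparse solutions encode satisfying assignments, and then make it locally checkable. The *weight* of a vector is its number of nonzero entries.

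### A.1 Sparse Solutions

The construction in the next lemma follows [OAI26].

**Lemma 16.** *From a 3CNF formula of large size $S$, one can compute in polynomial time an affine system in $N$ variables over $\mathbb F_p$, and integers $w\le W\le N$ with $w/W=O(1/S)$. Each satisfying assignment yields a solution of weight at most $w$, and each solution of weight at most $W$ yields a satisfying assignment. Both maps take polynomial time.*

*Proof.* Put $k=S^2$, $J=Sk^2$ and $T=J+2k$. Let $K\supseteq\mathbb F_p$ be a field of size $\Theta(S^9)$. Assign distinct elements $\alpha_i\in K$ to the variables, and let $P$ be the rest of $K$.

A *type* $\tau$ is either $0$ or a pair $(C,\beta)$, where $C$ is a clause and $\beta$ is a satisfying assignment to its variables. Put $I_0=0$ and $Z_0=1$. For $\tau=(C,\beta)$, let $Z_\tau=\prod_{i\in C}(X-\alpha_i)$, and let $I_\tau$ be a polynomial of degree at most two with $I_\tau(\alpha_i)=\beta_i$ for $i\in C$.

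The unknowns are $s_{\tau,t,u}\in\mathbb F_p$, for $t\in P$ and $u\in K$. We impose three families of $\mathbb F_p$-affine conditions.

1. For each $t$, $\sum_us_{0,t,u}=1$.
2. For each $C,t,u$, $s_{0,t,u}=\sum_\beta s_{(C,\beta),t,u}$.
3. For each $\tau$ and $0\le j\le T$, the function
$$t\mapsto\sum_us_{\tau,t,u}\Big(\frac{u-I_\tau(t)}{Z_\tau(t)}\Big)^j$$
agrees on $P$ with a polynomial $\mu_{\tau,j}\in K[X]$ of degree at most $Sj$.

Set $w=(S+1)|P|$ and $W=\lfloor k|P|/2\rfloor$.

*Encoding.* Given a satisfying assignment $a$, take $Q$ of degree less than $S$ with $Q(\alpha_i)=a_i$. Set $s_{\tau,t,Q(t)}=1$ for all $t$, for $\tau=0$ and for each $\tau=(C,a|_C)$. Set all other unknowns to zero. For these types $(Q-I_\tau)/Z_\tau$ is a polynomial of degree at most $S$, so all three conditions hold.

*Describing the supports.* Now let $s$ be a solution of weight at most $W$. Let $P_0$ be the set of $t$ at which at most $k$ unknowns are nonzero. Then $|P_0|\ge|P|/2$. Write $F_{\tau,t}=\{u:s_{\tau,t,u}\ne0\}$.

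Fix $\tau$, and let $h=\max_{t\in P_0}|F_{\tau,t}|$. If $h=0$, put $\Delta_\tau=G_\tau=1$. Otherwise define the Hankel matrices $H_j=(\mu_{\tau,a+b+j})_{0\le a,b<h}$, and let $\Delta_\tau=\det H_0$. Its degree is at most $Sh(h-1)<J$.

For $t\in P_0$ we have $H_0(t)=V\operatorname{diag}(s_{\tau,t,u})V^\top$. Here $V$ is the Vandermonde matrix with $h$ rows on the distinct nodes $(u-I_\tau(t))/Z_\tau(t)$, for $u\in F_{\tau,t}$. So $\Delta_\tau(t)\ne0$ exactly when $|F_{\tau,t}|=h$. In particular, $\Delta_\tau\ne0$.

Hence there is a unique monic $g=\sum_{a\le h}g_aY^a\in K(X)[Y]$ of degree $h$ with
$$\sum_{a\le h}g_a\,\mu_{\tau,a+j}=0\tag{1}$$
for $0\le j<h$. By Cramer's rule, each $\Delta_\tau g_a$ is a polynomial of degree at most $2J$.

Let $t\in P_0$ with $\Delta_\tau(t)\ne0$. The monic polynomial whose roots are the $h$ nodes solves the same nonsingular system at $t$, so it equals $g(t,Y)$. Thus (1) holds at $t$ for all $j\le T-h$. There are $\Omega(S^9)$ such points, and $\Delta_\tau$ times the left side of (1) has degree $O(S^6)$. So (1) holds identically for all $j\le T-h$.

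Define $G_\tau(Y)=Z_\tau^h\,g((Y-I_\tau)/Z_\tau)$. At the same points $t$, we have $G_\tau(t,Y)=\prod_{u\in F_{\tau,t}}(Y-u)$.

*Roots determine the local assignment.* For each variable $i$, fix an extension $v_i$ of the $(X-\alpha_i)$-adic valuation to the algebraic closure of $K(X)$. Let $\mathsf C$ be the companion matrix of $g$. By (1), $H_J=\mathsf C^JH_0$, so $\Delta_\tau\mathsf C^J=H_J\operatorname{adj}(H_0)$ has entries in $K[X]$.

For each root $y$ of $g$, the element $\Delta_\tau y^J$ is an eigenvalue of this matrix, and is therefore integral over $K[X]$. It follows that $v_i(y)\ge-\deg(\Delta_\tau)/J>-1$. The roots of $G_\tau$ have the form $\rho=I_\tau+Z_\tau y$. Hence
$$v_i(\rho-\beta_i)>0\quad\text{for every root $\rho$ of $G_{(C,\beta)}$ and every $i\in C$.}\tag{2}$$

*Decoding.* At $\Omega(S^9)$ points $t\in P_0$, no $\Delta_\tau$ vanishes. At these points, condition 2 shows that $G_0(t,Y)$ divides $\prod_\beta G_{(C,\beta)}(t,Y)$. After clearing denominators, the remainder of this division over $K(X)$ has coefficients of degree $O(kJ)=O(S^7)$. It is therefore zero. So $G_0$ divides $\prod_\beta G_{(C,\beta)}$ for every clause $C$. By condition 1, $G_0$ has positive degree in $Y$.

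Start with $G=G_0$. For each clause $C$ in turn, choose $\beta^C$ such that $\gcd(G,G_{(C,\beta^C)})$ has positive degree, and replace $G$ by this gcd. This takes polynomial time, since every $G$ is, up to a scalar in $K(X)$, a factor of the bivariate polynomial $\Delta_0G_0$.

At the end, all the polynomials $G_{(C,\beta^C)}$ share a root. If two of the $\beta^C$ disagreed on a variable $i$, then (2) would give $v_i(1)>0$, which is false. So they combine into a satisfying assignment. ∎

### A.2 Reading Linear Functionals Locally

Fix a list of $R$ linear functionals on $\mathbb F_p^N$ and a constant $\sigma>0$. A *$t$-scheme with error $\sigma$* consists of:

- a linear encoding of $\mathbb F_p^N$ by strings of blocks in $\mathbb F_p^t$;
- a decoding map $\pi\mapsto u_\pi\in\mathbb F_p^N$, defined on all strings;
- a randomized *reader* for each listed functional $\phi$.

A reader selects $O_\sigma(1)$ blocks nonadaptively and checks a system of linear equations on them. It outputs $\bot$ if a check fails, and a linear functional of the blocks otherwise. On the encoding of $u$, it must always output $\phi(u)$. On any string $\pi$, it must output $\phi(u_\pi)$ or $\bot$ with probability at least $1-\sigma$.

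All readers draw uniformly from a common set of random choices. The *size* of a scheme bounds the number of these choices and the time to construct, encode and decode.

**Lemma 17.** *For every constant $\sigma>0$ there is a $1$-scheme with error $\sigma$ and size $\mathrm{poly}(N,R)$.*

*Proof.* We give two schemes and compose them.

*A $\mathrm{polylog}(N)$-scheme of polynomial size.* Let $F\supseteq\mathbb F_p$ have size $\Theta(\log^CN)$ for a large constant $C$. Take $H\subseteq F$ of size $\lceil\log N\rceil$, and put $m=\lceil\log N/\log|H|\rceil$. Index coordinates by $H^m$, padding with zeros. Let $\hat u$ and $\hat\phi$ be the extensions to $F^m$, of individual degree less than $|H|$, of $u$ and of the coefficient vector of $\phi$. Define
$$P_0=\hat\phi\,\hat u,\qquad P_{i+1}(x_1,\dots,x_m)=\sum_{a\in H}P_i(a,x_1,\dots,x_{m-1}).\tag{3}$$
These polynomials have total degree at most $\Delta=2m|H|$, and $P_m$ is the constant $\phi(u)$.

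The encoding stores the value of $\hat u$ at each point, and its restriction to each line as a polynomial of degree at most $\Delta$. For each $\phi$, it stores the same for the vector $P=(P_0,\dots,P_m)$. Fix an $\mathbb F_p$-linear map $\lambda:F\to\mathbb F_p$ with $\lambda(1)=1$. The reader repeats the following round $O_\sigma(1)$ times.

- For both $\hat u$ and $P$, compare a random line with a random point on it.
- For random $x\in F^m$, check that $P_0(x)=\hat\phi(x)\hat u(x)$.
- Check that the line block $P(\cdot,x_2,\dots,x_m)$ agrees with the point block $P(x)$.
- For random $y\in F$, check the recurrence in (3), for all $i$, between this line block and the point block $P(x_2,\dots,x_m,y)$.

It then outputs $\lambda(P_m(x'))$ for a fresh random point $x'$.

The decoder runs Reed–Muller decoding on the point table of $\hat u$, up to a small constant radius. If it finds a polynomial $U$ of degree at most $\Delta$, it returns the $N$ relevant entries of $\lambda\circ U$ on $H^m$. Otherwise it returns $0$.

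Let $\zeta$ be a small constant depending on $\sigma$. If a round rejects with probability at least $\zeta$, the reader outputs $\bot$ with probability at least $1-\sigma$. Otherwise we use the line-point theorem [ALM+98, FS95]: if $|F|$ is at least a suitable polynomial in $\Delta$ and the first test rejects with small probability $\zeta$, then an $F$-valued point table is $O(\zeta)$-close to a polynomial of degree at most $\Delta$. This gives $U$.

It also gives a polynomial $Q_\omega$ close to the table $\langle\omega,P\rangle$, for each $\omega\in F^{m+1}$. Distinct low-degree polynomials are far apart, so $Q_\omega$ is linear in $\omega$. Averaging over $\omega$ shows that the table $P$ is $O(\zeta)$-close to a vector $P^*$ of such polynomials.

By the Schwartz–Zippel lemma, the third check forces all but an $O(\zeta)$ fraction of its line blocks to be restrictions of $P^*$. The second and fourth checks then force $U$ and $P^*$ to satisfy (3) identically. So $\lambda(P_m^*)=\phi(u_\pi)$, and the reader errs with probability $O(\zeta)\le\sigma$.

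*A $1$-scheme of size $p^{O(N)}R$.* Store $\chi(u)$ for every functional $\chi$, and decode to a nearest codeword. The reader repeats the linearity test, and then outputs $\pi(\phi+\chi)-\pi(\chi)$ for a random $\chi$. This is correct because a table that the test rejects with small probability $\zeta$ is $O(\zeta)$-close to a codeword [BLR93].

*Composition.* Take a $t$-scheme with error $\sigma$. Fix explicit linear codes over $\mathbb F_p$ of polynomial length and relative distance at least $1/4$. Replace each reader's system of equations by $O(\log(1/\sigma))$ random coordinates of the encoding of its residual vector. This adds at most $\sigma$ to the error. The checks and the output are now sums of $O(1)$ terms, each a linear functional of one block.

Encode each block by an inner scheme for the polynomially many functionals that can be asked of it. Obtain each term from the inner reader, and output $\bot$ if any inner reader does. Decode each block first, and then apply the outer decoder. With a small enough constant inner error, the total error is at most $3\sigma$.

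Using the first scheme twice gives block length $\mathrm{poly}(\log\log N)$. Composing with the second gives block length $1$ and polynomial size. ∎

### A.3 Proof of Theorem 14

Let $\mathsf Ms=b$ be the system from Lemma 16. We form two lists of affine conditions on $s$.

The first list says that each coordinate of the encoding of $\mathsf Ms-b$, under a linear code of relative distance $1/4$, is zero. Solutions meet all these conditions. Other vectors violate at least a quarter of them.

The second list consists of $pNS^2$ independent random conditions $\sum_{l=1}^{\lceil N/W\rceil}c_ls_{i_l}=0$, with uniform indices $i_l$ and uniform coefficients $c_l\in\mathbb F_p$. A vector of weight at most $w$ violates such a condition with probability at most $2w/W=O(1/S)$. A vector of weight above $W$ violates it with probability at least $(1-1/e)/2>0.3$. By Hoeffding's inequality, with probability at least $0.99$ the violated fractions are within $1/S$ of these probabilities for all $p^N$ vectors. Assume this event.

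Apply Lemma 17 with $\sigma=1/2$ to the linear parts of all these conditions. A verifier picks one condition from each list and runs their readers. It accepts if both return the required values.

The encoding of a solution of weight at most $w$ is rejected with probability $O(1/S)$. If $u_\pi$ is not a solution of weight at most $W$, then $\pi$ is rejected with probability at least $1/8$.

For each random choice of the verifier, acceptance is a conjunction of $q=O(1)$ affine equations in $O(1)$ symbols, after padding with trivial equations. Output all these equations and set $\kappa=1/(9q)$. Repeat the whole list to bring its length into $[S^B,2S^B]$ for a suitable constant $B$. The maps $\mathrm{Enc}$ and $\mathrm{Dec}$ are the compositions of those in Lemmas 16 and 17. ∎
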